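\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\proof}{\noindent{\bf Proof:\ }}
\newcommand{\qed}{\hfill\vrule height5pt width5pt depth0pt\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Uniform strong laws for the Kella--Whitt martingale with L\'evy-type input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kella and Boxma proved that the Kella--Whitt martingale $M_\alpha$ of a storage process $Z$ with L\'evy-type input satisfies $M_\alpha(t)/t\to0$ a.s.\ for each fixed frequency $\alpha$. We show that this holds for all $\alpha$ at once, and then locally uniformly, if and only if an entropy rate of the path of $Z$ vanishes. The criterion assumes a nondegenerate input and, when the driving process has infinite variation, an exponential covering bound on the path. If $Z$ spreads evenly at a polynomial rate and the input has a corresponding moment, we find the maximum of $|M_\alpha(t)|$ over a cube up to $o(\sqrt{t\log t})$. For reflected processes the uniform law holds a.s.\ and in every $L^p$ with no moment assumption.
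\end{abstract}

\section{Introduction}

Kella and Whitt \cite{kw} attached a family of local martingales $M_\alpha$ to a process $Z=X+Y$, where $X$ is a L\'evy process and the control $Y$ is adapted and of finite variation. Kella and Boxma \cite{kb} allowed the input to be a stochastic integral $\int I\,dX$ with $I$ bounded. Their main theorem says that $M_\alpha$ is always a square integrable martingale and that $M_\alpha(t)/t\to0$ almost surely (a.s.) and in $L^2$. Kella and Yor \cite{ky} treated jump diffusions and other test functions, and replaced $t$ by $t^\theta$ for any $\theta>1/2$. In these results $\alpha$ is fixed, and the exceptional null set depends on it. Since $\alpha$ is the argument of a transform, one would like to know whether the whole function $\alpha\mapsto M_\alpha(t)/t$ tends to zero.

Our first aim is to answer this question. The answer depends on the random variable
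\begin{equation}\label{h}
h=\limsup_{t\to\infty}\,-\frac1t\log\int_{[0,1]^d}\int_{[0,1]^d}
e^{-\int_0^t[1-\cos((a-a')\cdot Z(s))]ds}\,da\,da',
\end{equation}
where $d$ is the dimension of $Z$. By Theorem~\ref{criterion}, if $h>0$ then $M_\alpha(t)/t$ fails to tend to zero on a residual subset of the frequencies at which the input is nondegenerate. If $h=0$ then it tends to zero locally uniformly, provided that $X$ has finite variation or that $O(t)$ balls of radius $e^{O(t)}$ cover the path of $Z$ up to time $t$. This proviso cannot be omitted. Subexponential growth of $Z$ is always enough for the uniform law, while the control $Y(t)=e^{\delta t}$ can destroy it for any $\delta>0$.

Our second aim is the exact rate. Suppose that $Z$ spreads evenly over a region of diameter about $t^\gamma$, in the sense of (\ref{spread}) below, and that $E|X(1)|^{1/(2\gamma)}<\infty$. Theorem~\ref{exact} states that for every cube $B$, a.s.,
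\[
\max_{\alpha\in B}|M_\alpha(t)|=\sqrt{d\gamma\,\log t\,\max_{\alpha\in B}V_\alpha(t)}+o\big(\sqrt{t\log t}\big),
\]
where $V_\alpha$ is the compensator of $|M_\alpha|^2$. The constant does not depend on how the control reacts to the input.

One may view $\alpha\mapsto M_\alpha(t)$ as a random trigonometric sum with frequencies $Z(s)$. For deterministic frequencies, the order $\sqrt{t\log t}$ goes back to Salem and Zygmund \cite{sz}, exact constants to Hal\'asz \cite{ha} and An, Chen and Hannan \cite{ach}, and entropy conditions to Marcus and Pisier \cite{mp}. Cohen and Cuny \cite{cc} give upper bounds when the coefficients are bounded martingale differences. The difficulty here is that the frequencies are chosen in response to past coefficients. For independent samples, zero entropy criteria for uniform laws are due to Vapnik and Chervonenkis \cite{vc}, and an exponential threshold for empirical characteristic functions to Cs\"org\H{o} and Totik \cite{ct}. The martingale criterion of Rakhlin, Sridharan and Tewari \cite{rst} concerns the worst case over all adapted processes, whereas (\ref{h}) is computed from the realized path. Our proofs borrow three devices: chaining with relative entropy as in Audibert and Bousquet \cite{ab}, Eldan's stochastic localization \cite{el}, and the sampling argument of Croot and Sisask \cite{cs}.

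Section~\ref{sec:setup} sets up the martingale and disposes of its Laplace version, which is easy. Section~\ref{sec:criterion} proves the criterion and Section~\ref{sec:exact} the exact rate. Section~\ref{sec:reflection} applies both to reflected processes.

\section{The martingale as a function of its parameter}\label{sec:setup}

Let $X$ be a $K$-dimensional L\'evy process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions, with exponent
\[
\psi(u)=ic\cdot u-\tfrac12u^T\Sigma u+\int\big(e^{iu\cdot x}-1-iu\cdot x1_{\{|x|\le1\}}\big)\nu(dx).
\]
Its Brownian part is $W$, its jump measure is $N$, and $\tilde N=N-ds\,\nu(dx)$. We write $N_b(t)$ for the number of jumps of norm greater than $b$ up to time $t$. Let $I$ be a predictable $d\times K$ matrix process bounded by a constant, and let $Y$ be an adapted c\`adl\`ag $\R^d$-valued process of finite variation on bounded intervals. Put $\tilde X=\int I\,dX$ and $Z=\tilde X+Y$. For $\alpha\in\R^d$ the martingale of \cite{kb} is
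\begin{align}
M_\alpha(t)={}&\int_0^t\psi(I(s)^T\alpha)e^{i\alpha\cdot Z(s)}ds+e^{i\alpha\cdot Z(0)}-e^{i\alpha\cdot Z(t)}\nonumber\\
&+i\int_0^te^{i\alpha\cdot Z(s)}\alpha\cdot dY^c(s)+\sum_{0<s\le t}e^{i\alpha\cdot Z(s)}\big(1-e^{-i\alpha\cdot\Delta Y(s)}\big),\label{M}
\end{align}
where $Y^c$ is the continuous part of $Y$. This formula defines $M_\alpha(t)$ path by path as a continuous function of $\alpha$. For a closed cube $B$ with nonempty interior let
\[
S_B(t)=\max_{\alpha\in B}|M_\alpha(t)|.
\]
The letter $C$ denotes deterministic constants that do not depend on time and may change from line to line.

For pairs $f=(f^0,f^1)\in\mathbb C^K\times L^2(\nu)$ we use the bilinear form $(f,g)=(f^0)^T\Sigma g^0+\int f^1g^1d\nu$ and the seminorm $\|f\|=(f,\bar f)^{1/2}$. The martingale with predictable \emph{integrand} $f$ is $\int f^0\cdot dW+\int f^1d\tilde N$. We call $f$ \emph{bounded by} $C$ if $\|f(s)\|\le C$ and $|f^1(s,x)|\le C$. It\^o's formula (compare \cite[eq.~(21)]{ky}) shows that $M_\alpha$ has integrand $e^{i\alpha\cdot Z(s-)}g_\alpha(s)$, where
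\[
g_\alpha(s)=\big(-iI(s)^T\alpha,\ 1-e^{i\alpha\cdot I(s)x}\big).
\]
We have $g_0=0$ and $\|g_\alpha(s)-g_\beta(s)\|^2=-2\re\psi(I(s)^T(\alpha-\beta))$. Hence $g_\alpha(s)$ is locally bounded and uniformly continuous in $\alpha$, uniformly in $(s,\omega)$. Set
\[
V_\alpha(t)=\int_0^t\|g_\alpha(s)\|^2ds=-2\int_0^t\re\psi(I(s)^T\alpha)\,ds.
\]
For $|\zeta|=1$ the predictable quadratic variation of $\re\zeta M_\alpha$ is
\begin{equation}\label{bracket}
\br{\re\zeta M_\alpha}(t)=\tfrac12V_\alpha(t)+\tfrac12\re\Big(\zeta^2\int_0^te^{2i\alpha\cdot Z(s)}(g_\alpha(s),g_\alpha(s))\,ds\Big).
\end{equation}

We need some standard inequalities. Let $U$ be a real martingale with a bounded integrand, let $\lambda\in\R$, and let $0\le f\le1$ be predictable with $\int f\,d\nu$ bounded. By the exponential formula, the processes
\begin{gather}
\exp\Big(\lambda U-\lambda^2\br U-\lambda^2\sum(\Delta U)^2\Big),\label{E1}\\
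\exp\Big(\int f\,dN-2\iint f\,d\nu\,ds\Big),\qquad
\exp\Big(\tfrac12\iint f\,d\nu\,ds-\int f\,dN\Big)\label{E2}
\end{gather}
are supermartingales. Here one uses $e^{x-x^2}\le1+x+x^2$ for real $x$, $e^f-1\le2f$ and $1-e^{-f}\ge f/2$. If $|\Delta U|\le C$, Freedman's inequality (\cite{fr}; see \cite{vdg} for continuous time) states that for $x,v>0$
\begin{equation}\label{freedman}
P\big(U(t)\ge x\text{ and }\br U(t)\le v\text{ for some }t\big)\le e^{-x^2/(2v+2Cx)}.
\end{equation}
The next two lemmas are also standard. Relative entropy is denoted by $\KL$.

\begin{Lemma}\label{mix}
Let $\pi$ be a probability measure. Let $e^{G_\theta(t)}$ be right continuous supermartingales, jointly measurable in $(\theta,\omega)$, with $G_\theta(0)=0$. Then $\xi=\sup_t\log\int e^{G_\theta(t)}\pi(d\theta)$ satisfies $P(\xi>u)\le e^{-u}$. Moreover,
\[
\int G_\theta(t)\rho(d\theta)\le\KL(\rho|\pi)+\xi
\]
for all $t$ and all probability measures $\rho$ for which the integral exists. In particular, $\rho$ may depend on the path.
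\end{Lemma}

\proof The mixture is a supermartingale, and by Fatou's lemma its supremum may be taken over rational $t$. The maximal inequality gives the tail bound. The second claim is Jensen's inequality.\qed

\begin{Lemma}\label{kolm}
Let $U_a$, $a\in B$, have integrands $f_a$ bounded by $1$, with $f_a-f_{a'}$ bounded by $|a-a'|$. Then there is a version continuous in $a$. For $0<\theta<1$, $1\le p<\infty$ and $T\ge1$, the $L^p$ norm of $\sup_{t\le T}\|U_\cdot(t)\|_{C^\theta(B)}$ is at most $C\sqrt T$, where $C$ depends only on $\theta,p,B$.
\end{Lemma}

\proof The Burkholder--Davis--Gundy inequality gives
$E\sup_{t\le T}|U_a(t)-U_{a'}(t)|^p\le CT^{p/2}|a-a'|^p$ for $p\ge2$, and similarly for $U_a$ alone. Apply Kolmogorov's continuity criterion with $p$ large.\qed

Uniformity for the Laplace version $M_{i\alpha}$ of (\ref{M}) follows quickly.

\begin{Corollary}\label{laplace}
Suppose that $X$ has no negative jumps and that all entries of $I$ and $Z$ are nonnegative. If $B\subset(0,\infty)^d$, or if $d=1$ and $B=[0,r]$, then $\max_{\alpha\in B}|M_{i\alpha}(t)|/t\to0$ a.s.\ and in $L^p$ for all $p<\infty$.
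\end{Corollary}

\proof The integrand is $e^{-\alpha\cdot Z(s-)}(I^T\alpha,1-e^{-\alpha\cdot Ix})$. Since $ze^{-z}$ is bounded for $z\ge0$, in the first case Lemma~\ref{kolm} applies after division by a constant. The Borel--Cantelli lemma along $T=2^n$ finishes this case.

In the second case the jumps larger than $b$ and their compensator contribute at most $2N_b(t)+2t\nu(|x|>b)$. For the rest, write $\alpha=2^{-j}a$ with $a\in[r/2,r]$. Lemma~\ref{kolm} applies after division by $C_b2^{-j}$. Sum over $j\ge0$, and let $t\to\infty$ and then $b\to\infty$.\qed

\section{When $M_\alpha(t)/t\to0$ for all $\alpha$ at once}\label{sec:criterion}

Let $w(\beta)=\prod_j(1-|\beta_j|)^+$, the density of the difference of two independent uniform points of $[0,1]^d$. For a continuous $D\ge0$ put
\begin{equation}\label{gibbs}
\Phi(D)=-\log\int e^{-D(\beta)}w(\beta)d\beta=\min_\rho\Big\{\KL(\rho|w)+\int D\,d\rho\Big\}.
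\end{equation}
The second equality is the Gibbs variational principle. With $D_t(\beta)=\int_0^t(1-\cos\beta\cdot Z(s))ds$, define
\[
F(t)=\Phi(D_t),\qquad F^*(t)=\Phi\big(D_t+t|\cdot|^2\big).
\]
Then (\ref{h}) reads $h=\limsup F(t)/t$. Finally, let $H(t)$ be the minimum of $k+\log R$ over positive integers $k,R$ such that $k$ closed balls of radius $R$ cover $\{Z(s):s\le t\}$.

\begin{Lemma}\label{cover}
Let $\tau$ be a measure of total mass $A$ on the closure of $\{Z(s):s\le t\}$. For $\lambda>0$ and integers $m\ge1$,
\[
\Phi\Big(\lambda^2\int(1-\cos\beta\cdot z+|\beta|^2)\tau(dz)\Big)\le C\big(\lambda^2A/m^2+H(t)\log2m\big).
\]
In particular, $H(t)=o(t)$ implies $h=0$. Also, $F^*(t)\le F(t)+C\log(2+t)$.
\end{Lemma}

\proof Let $z_1,\dots,z_k$ be the centres of an optimal cover. Cut the unit circle into $m$ equal arcs. Classify the points $a\in[0,1]^d$ by the arcs containing $e^{ia\cdot z_1},\dots,e^{ia\cdot z_k}$ and by the subcube of side $1/(mR)$ containing $a$. Two independent uniform points fall in the same class with probability at least $m^{-k}(mR)^{-d}$. In that case their difference $\beta$ satisfies $1-\cos\beta\cdot z+|\beta|^2\le C/m^2$ on all the balls. This proves the first bound. Taking for $\tau$ the occupation measure, with $\lambda=1$ and $m$ large, gives the second claim.

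For the last claim, cut $[0,1]^d$ into $n=\lceil\sqrt t\rceil^d$ equal cubes $B_j$. The kernel $e^{-D_t(a-a')}$ is positive definite, so by the Cauchy--Schwarz inequality
\[
e^{-F(t)}\le n\sum_j\int_{B_j}\int_{B_j}e^{-D_t(a-a')}da\,da'\le ne^de^{-F^*(t)}.
\]
Take logarithms.\qed

\begin{Lemma}\label{suff}
Almost surely, if $h=0$ and either $H(t)=O(t)$ or $X$ has finite variation, then $S_B(t)/t\to0$. If $H(t)/t$, $t\ge1$, is bounded in $L^q$ for some $1\le q<\infty$, then so is $S_B(t)/t$.
\end{Lemma}

\proof In this proof $\xi$ denotes nonnegative random variables with all moments finite that do not depend on $t$. Let
\[
A(t)=t+\sum_{s\le t}\big(1\wedge|\Delta X(s)|^2\big),\qquad
Q_t(\beta)=\int_{(0,t]}\big(1-\cos\beta\cdot Z(s-)+|\beta|^2\big)dA(s).
\]
The ratio $A(t)/t$ converges a.s.\ and, for $t\ge1$, is bounded in every $L^q$. Also $Q_t(\beta-\beta')\le2Q_t(\beta)+2Q_t(\beta')$. Let $\rho$ be the minimizer in (\ref{gibbs}) for $F^*(t)$. Apply Lemma~\ref{mix} with prior $w$ to the first process in (\ref{E2}), taking
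$f=(1-\cos\beta\cdot Z(s-)+|\beta|^2)(1\wedge|x|^2)/(2+d)$. This gives
\begin{equation}\label{rho}
\KL(\rho|w)+\int Q_t\,d\rho\le C(F^*(t)+\xi).
\end{equation}
When $h=0$ the right side is $o(t)$, by Lemma~\ref{cover}.

Fix $b\ge1$. The part of $M_\alpha(t)$ that comes from $|x|>b$ is continuous in $\alpha$, and its modulus is at most
\[
2N_b(t)+2t\nu(|x|>b)=4t\nu(|x|>b)+o(t).
\]
As $b$ is arbitrary, it suffices to treat the real or imaginary part $U_\alpha$ of what remains. For $a,a'\in B^+=B+[-1,1]^d$, the form of the integrand gives
\begin{align*}
\br{U_a}(t)+\sum_{s\le t}(\Delta U_a(s))^2&\le CA(t),\\
\br{U_a-U_{a'}}(t)+\sum_{s\le t}(\Delta U_a(s)-\Delta U_{a'}(s))^2&\le CQ_t(a-a'),
\end{align*}
where $C$ may depend on $b$.

For $\alpha\in B$ and a probability measure $\sigma$ on $[-1,1]^d$, write $U(\alpha,\sigma)=\int U_{\alpha+\beta}(t)\sigma(d\beta)$. Let $\pi$ be uniform on $B^+$. Since $w\le1$, the translate of $\sigma$ by $\alpha$ has entropy at most $\KL(\sigma|w)+C$ relative to $\pi$. Hence (\ref{E1}) and Lemma~\ref{mix} give, for each fixed $\lambda>0$,
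\begin{equation}\label{smooth}
\sup_{\alpha\in B}|U(\alpha,\rho)|\le C\lambda A(t)+(F^*(t)+\xi)/\lambda ,
\end{equation}
with $C$ independent of $\lambda$. So the left side is $o(t)$ when $h=0$. It remains to compare $U(\alpha,\rho)$ with $U_\alpha(t)$.

Put $c_j(\sigma)=\KL(\sigma|w)+4^j\int Q_t\,d\sigma$ for $j\ge0$. Apply (\ref{E1}) to $U_a-U_{a'}$ with $\lambda=2^j$, and then Lemma~\ref{mix} with prior $\pi\otimes\pi$. If $\xi_j$ is the resulting variable, then $\sup_j(\xi_j-j)$ has an exponential tail. Thus, simultaneously for all $t,j,\alpha,\sigma,\sigma'$,
\[
|U(\alpha,\sigma)-U(\alpha,\sigma')|\le C2^{-j}\big(c_j(\sigma)+c_j(\sigma')+\xi+j+1\big).
\]
Let $\sigma_j$ minimize $c_j$. Lemma~\ref{cover} with $m=\lambda=2^j$ gives $c_j(\sigma_j)\le C(A(t)+(j+1)H(t))$. Since $Q_t(\beta)\ge t|\beta|^2$, the measures $\sigma_j$ converge weakly to the unit mass at $0$. Therefore $U(\alpha,\sigma_j)\to U_\alpha(t)$. Sum along the chain $\rho,\sigma_j,\sigma_{j+1},\dots$, using (\ref{rho}) and $c_j\le c_{j+1}$. For every $j\ge0$ we get
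\begin{align}
\sup_{\alpha\in B}|U_\alpha(t)-U(\alpha,\rho)|\le{}&C2^j(F^*(t)+\xi)\nonumber\\
&+C(j+1)2^{-j}\big(A(t)+H(t)+\xi\big).\label{chain}
\end{align}
If $h=0$ and $H(t)=O(t)$, divide by $t$, and let $t\to\infty$ and then $j\to\infty$.

If $X$ has finite variation, then $\Sigma=0$ and, path by path,
\[
|U_{\alpha+\beta}(t)-U_\alpha(t)|\le C\int_0^t\!\int_{|x|\le b}|x|\big(|e^{i\beta\cdot Z(s-)}-1|+|\beta|\big)\big(N(ds,dx)+\nu(dx)ds\big).
\]
The region $|x|\le\delta$ contributes at most $Ct\int_{|x|\le\delta}|x|\nu(dx)+o(t)$, uniformly in $\beta\in[-1,1]^d$. By the Cauchy--Schwarz inequality the rest contributes at most $C_\delta(A(t)Q_t(\beta))^{1/2}$. When $h=0$, the $\rho$-integral of this is $o(t)$ by (\ref{rho}). Now let $\delta\to0$.

Finally, take $b=\lambda=1$ and $j=0$ in (\ref{smooth}) and (\ref{chain}). Since $F^*(t)\le Ct$, we obtain $S_B(t)\le C(A(t)+H(t)+\xi)$, which gives the $L^q$ claim.\qed

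For lower bounds we must find a frequency at which the martingale is large, whatever the control does. The tool is the following finite version of stochastic localization. We write $\mathcal E$ for the stochastic exponential.

\begin{Lemma}\label{local}
Let $U_1,\dots,U_n$ be real martingales with bounded integrands and $|\Delta U_i|\le2$, and let $0<\lambda\le1/8$. There is a martingale $\bar U$, whose integrand is a predictable convex combination of those of the $U_i$, such that
\[
\frac1n\sum_{i=1}^n\mathcal E\big(\lambda(U_i-\bar U)\big)(t)=1\qquad\text{for all }t.
\]
\end{Lemma}

\proof Let $\chi(x)=(x\vee0)\wedge1$. The system
\[
dp_i(t)=\lambda\sum_j\chi(p_i(t-))\chi(p_j(t-))\,d(U_i-U_j)(t),\qquad p_i(0)=1/n,
\]
has Lipschitz coefficients, and so has a global solution \cite[Ch.~V]{pr}. By antisymmetry $\sum_ip_i=1$. Put $\bar U=\sum_j\int p_j(s-)dU_j(s)$ and $\tau=\inf\{t:\min_ip_i(t)\le0\}$. Up to and including time $\tau$ the vector $p(t-)$ is a probability vector, so $p_i=n^{-1}\mathcal E(\lambda(U_i-\bar U))$ there. On this interval the jumps of $\lambda(U_i-\bar U)$ have modulus at most $1/2$, so the exponentials are strictly positive. Hence $\tau=\infty$.\qed

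For $\kappa>0$ let $\mathcal U_\kappa=\{\alpha:\inf_{s,\omega}\|g_\alpha(s)\|>\kappa\}$. These sets are open, and their union $\mathcal U$ is the set of \emph{nondegenerate} frequencies. If $I$ is the identity and $X$ is not deterministic, then $\mathcal U=\{\re\psi<0\}$, which is dense in $\R^d$.

\begin{Lemma}\label{nec}
Let $B\subset\mathcal U_\kappa$ and $s_B=\limsup_{t\to\infty}S_B(t)/t$. There is an absolute constant $C_0$ such that, a.s.,
\[
h\le(k+C_0\kappa^{-2})s_B+128/k\qquad\text{for all integers }k\ge2.
\]
\end{Lemma}

\proof Shrinking $B$, we may assume that its side is at most $1/4$ and that $\|g_a-g_{a_0}\|\le\kappa/4$ on $B$ for some $a_0\in B$. Let $U_a=\re M_a$, with integrand $u_a$.

\emph{Step 1: many frequencies have nearly the same martingale.} Choose $a_1,\dots,a_n\in B$ whose empirical measures $\pi_n$ converge to the uniform law $\pi$ on $B$. Apply Lemma~\ref{local} with $\lambda=1/8$ and put $G_i=(U_{a_i}-\bar U)/8$. Since $|\Delta G_i|\le1/2$, we have $\mathcal E(G_i)\le\exp(G_i-[G_i]/4)$. By (\ref{E2}), $\exp(\br{G_i}/4-[G_i]/2)$ is a supermartingale. Let $\xi$ be the variable that Lemma~\ref{mix} assigns to the average of these supermartingales. By the Cauchy--Schwarz inequality,
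\[
e^{-(S_B(t)+|\bar U(t)|)/4}\le\Big(\frac1n\sum_ie^{-[G_i](t)/4}\Big)^2\le e^\xi\,\frac1n\sum_ie^{-\br{G_i}(t)/4}.
\]
Doob's inequality on dyadic intervals gives $E\sup_t|\bar U(t)|(1+t)^{-2/3}\le C$, uniformly in $n$. Square the last display and use $\br{G_i-G_j}\le2\br{G_i}+2\br{G_j}$. For all $t$ we obtain
\[
\iint e^{-\br{U_a-U_{a'}}(t)/512}\pi_n(da)\pi_n(da')\ge e^{-S_B(t)-\xi_n(1+t)^{2/3}},
\]
where $\xi_n\ge0$ and $\sup_nE\xi_n<\infty$. The integrand is continuous in $(a,a')$. The inequality therefore holds with $\pi$ in place of $\pi_n$ and with $\liminf\xi_n$ in place of $\xi_n$, and the latter is a.s.\ finite by Fatou's lemma.

From now on fix the path and $t$. Choose $a'=a_*$ at which the inner integral is largest. Splitting that integral according to the size of the bracket, we find a number $J=S_B(t)+o(t)$ for which
\[
\Lambda=\{a\in B:\br{U_a-U_{a_*}}(t)\le512J\}\quad\text{satisfies}\quad\Leb(\Lambda)\ge e^{-J}.
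\]
Let $\rho$ be uniform on $\Lambda$, with characteristic function $\hat\rho$.

\emph{Step 2: $\hat\rho$ is large along most of the path.} Call $s\le t$ bad if both $|\hat\rho(Z(s-))|$ and $|\hat\rho(2Z(s-))|$ are at most $1/4$. With $z=Z(s-)$ and $g=g_{a_0}(s)$, the variance under $\rho$ of the vector $\re(e^{ia\cdot z}g)$ is at least
\[
\|g\|^2\big(\tfrac12-\tfrac12|\hat\rho(2z)|-|\hat\rho(z)|^2\big).
\]
At a bad time this is at least $\kappa^2/4$, so the standard deviation of $u_a(s)$ is at least $\kappa/4$. On the other hand, $\int_0^t\int\|u_a(s)-u_{a_*}(s)\|^2\rho(da)ds\le512J$. The bad times therefore have measure at most $2^{13}J/\kappa^2$.

\emph{Step 3: constructing almost periods.} Here expectations refer only to auxiliary randomness. Let $(b_1,\dots,b_k)$ be uniform on $\Lambda^k$. Given the differences $b_j-b_1$, the point $b_1$ is uniform on a set of some measure $v$. The vector of differences lies in a set of volume at most $1$, so $E(1/v)\le\Leb(\Lambda)^{-k}\le e^{kJ}$. Let $b_1'$ be a copy of $b_1$, conditionally independent of it given the differences, and let $\beta=b_1'-b_1$. Then $(b_j+\beta)_{j\le k}$ is again uniform on $\Lambda^k$.

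Given $(b_j)$, the variable $2\beta$ has density at most $2^{-d}/v$. It takes values in $[-\frac12,\frac12]^d$, where $w\ge2^{-d}$. By convexity its law $\sigma$ satisfies
\[
\KL(\sigma|w)\le E\log(1/v)\le kJ.
\]
For fixed $z$, both $k^{-1}\sum_je^{ib_j\cdot z}$ and its product with $e^{i\beta\cdot z}$ are within $k^{-1/2}$ of $\hat\rho(z)$ in $L^2$. Hence $|\hat\rho(z)|^2E|e^{i\beta\cdot z}-1|^2\le4/k$. If $s$ is not bad, apply this with $z=Z(s-)$ or $z=2Z(s-)$. Since $1-\cos2y\le4(1-\cos y)$, in both cases $E(1-\cos2\beta\cdot Z(s-))\le128/k$. Inserting $\sigma$ in (\ref{gibbs}) gives
\[
F(t)\le kJ+128t/k+2^{14}J/\kappa^2.
\]
Divide by $t$ and let $t\to\infty$.\qed

\begin{Theorem}\label{criterion}
The following hold with probability one.
\begin{itemize}
\item[(i)] If $h>0$, the set $\{\alpha\in\mathcal U:M_\alpha(t)/t\to0\}$ is meagre.
\item[(ii)] If $h=0$, and $X$ has finite variation or $H(t)=O(t)$, then $S_B(t)/t\to0$ for every cube $B$.
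\end{itemize}
Consequently, if $\mathcal U\ne\emptyset$, and $X$ has finite variation or $H(t)=O(t)$, then the three events
\[
\{h=0\},\quad\{M_\alpha(t)/t\to0\text{ for all }\alpha\},\quad\{M_\alpha(t)/t\to0\text{ locally uniformly}\}
\]
coincide a.s. If the hypotheses of (ii) hold a.s.\ and $H(t)/t$, $t\ge1$, is bounded in $L^q$, then $S_B(t)/t\to0$ also in $L^p$ for $1\le p<q$.
\end{Theorem}

\proof Part (ii) and the $L^p$ statement follow from Lemma~\ref{suff} and uniform integrability. For (i), work on the event where Lemma~\ref{nec} holds for all rational $\kappa$ and all rational cubes. If $h>0$, choose $k>256/h$ and put $c=h/(2k+2C_0\kappa^{-2})$. Then $s_B>c$ for every rational cube $B\subset\mathcal U_\kappa$. So for each $n$ the open set
\[
\{\alpha\in\mathcal U_\kappa:|M_\alpha(t)|>ct\text{ for some }t\ge n\}
\]
is dense in $\mathcal U_\kappa$. Convergence fails on the intersection of these sets, which proves (i). The equivalence follows from Baire's theorem.\qed

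By \cite{kb} and Fubini's theorem, the frequencies at which convergence fails a.s.\ form a Lebesgue null set. The next two remarks show that this set can be nonempty and that (ii) needs its side condition. In the examples $d=K=1$ and $I=1$.

\begin{Remark}\rm
If $\log^+\sup_{s\le t}|Z(s)|=o(t)$, then $H(t)=o(t)$ and the uniform law holds. This growth condition is best possible. Let $X$ be integrable and not deterministic, and let $Y(t)=e^{\delta t}$ with $\delta>0$. Since $\sup_{s\le t}|X(s)|=O(t)$, the time that $Z$ spends in a unit interval during $[t/2,t]$ is $O(te^{-\delta t/2})$, uniformly over such intervals. So $\phi(\beta)=\frac2t\int_{t/2}^te^{i\beta Z(s)}ds$ satisfies
\[
\int|\phi(\beta)|^2e^{-\beta^2/2}d\beta=\frac C{t^2}\int_{t/2}^t\int_{t/2}^te^{-(Z(s)-Z(u))^2/2}ds\,du=O(e^{-\delta t/2}).
\]
Where $|\phi(\beta)|\le1/2$ we have $D_t(\beta)\ge t/4$. Hence $e^{-F(t)}\le e^{-t/4}+O(e^{-\delta t/2})$ and $h>0$. Convergence thus fails on a residual subset of $\R$.
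\end{Remark}

\begin{Remark}\rm
For every $X$ of infinite variation there is a deterministic $Y$ with $h=0$ and $\limsup S_{[1,2]}(t)/t=\infty$ a.s. To see this, cut $[2^n,2^n+1)$ into $2^k$ equal half-open intervals. Let $A_j(\alpha)$ be the increment, between the endpoints of the $j$th interval, of the martingale (\ref{M}) with $Y=0$. Since $e^{iX}$ has infinite variation, $\sum_j|A_j(1)|\to\infty$ a.s.\ as $k\to\infty$.

Now let $Y=4^jy$ on the $j$th interval. Then $M_\alpha(2^n+1)-M_\alpha(2^n)=\sum_je^{i\alpha4^jy}A_j(\alpha)$. As $y\to\infty$, its maximal modulus over $\alpha\in[1,1+2\pi/y]$ tends to $\max_\theta|\sum_je^{i4^j\theta}A_j(1)|$. By Sidon's inequality for lacunary sums, this is at least an absolute multiple of $\sum_j|A_j(1)|$. So for each $n\ge1$ we can choose $k$ and $y\ge2\pi$ that make the maximum exceed $4^n$ with probability at least $1-2^{-n}$. Put $Y=0$ at all other times. Then $F(t)$ differs by $O(\log t)$ from its value for $Y=0$, which is $o(t)$ by the proof of Corollary~\ref{refl} below.
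\end{Remark}

\section{The exact rate when $Z$ spreads polynomially}\label{sec:exact}

Fix $\gamma>0$ and assume throughout this section that $E|X(1)|^{1/(2\gamma)}<\infty$. Let $\Omega_\gamma$ be the event that, as $t\to\infty$,
\begin{equation}\label{spread}
\begin{gathered}
\sup_{s\le t}|Z(s)|\le t^{\gamma+o(1)},\\
\sup_z\Leb\{s\in[t,2t]:|Z(s)-z|\le1\}\le t^{1-d\gamma+o(1)}.
\end{gathered}
\end{equation}
On this event about $t^{d\gamma}$ unit balls are available to $Z$, and none receives much more than its share of the time.

Below, $T\to\infty$ through the powers of $2$, so that any negative power of $T$ is summable. Fix a cube $B$ and $\eta\in(0,1)$. Cut $B$ into $\lceil T^{\gamma+\eta}\rceil^d$ equal cells, and let $\Gamma$ be the set of their centres.

\begin{Lemma}\label{grid}
The following hold a.s.\ on $\Omega_\gamma$.
\begin{itemize}
\item[(a)] $\sup_{t\le T}\big(S_B(t)-\max_{a\in\Gamma}|M_a(t)|\big)=O(\sqrt T)$.
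\item[(b)] Let $\varepsilon>0$ and $r\in\{1,2\}$. Consider measurable functions $b_a(s)$ with a given bound and a given modulus of continuity in $a$, uniform in $s$. For large $T$ and all such functions,
\[
\#\Big\{a\in\Gamma:\Big|\int_0^Te^{ira\cdot Z(s)}b_a(s)\,ds\Big|>\varepsilon T\Big\}\le T^{(d+1)\eta}.
\]
\end{itemize}
\end{Lemma}

\proof (a) Apply the strong law to the sum of $|\Delta X(s)|^{1/(2\gamma)}$ over jumps of norm greater than $1$. It gives $N_{T^\gamma}(T)+T\nu(|x|>T^\gamma)=O(\sqrt T)$, so we may discard the region $|x|>T^\gamma$ from the integrand. With $R=T^{\gamma+\eta/2}$, multiply what remains by $1_{\{|Z(s-)|\le R\}}$. On $\Omega_\gamma$ this changes nothing on $[0,T]$ for large $T$. Lemma~\ref{kolm} applies after division by $CR$. So the largest oscillation within a cell has mean at most $CR\,T^{1/2-\theta(\gamma+\eta)}$. Choose $\theta<1$ with $\theta(\gamma+\eta)>\gamma+\eta/2$ and use the Borel--Cantelli lemma.

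(b) Cutting $B$ into finitely many pieces and reducing $\varepsilon$, we may assume that $b_a=b$ does not depend on $a$. We may also assume that $b$ vanishes on $[0,\delta T]$ for a small fixed $\delta>0$. Denote the integral by $\phi(a)$. By the first condition in (\ref{spread}), $\phi$ varies by $o(T)$ on each cell. Comparing with a Gaussian weight and using the second condition,
\[
\int_B|\phi(a)|^2da\le C\int_{\delta T}^T\int_{\delta T}^Te^{-|Z(s)-Z(u)|^2/2}ds\,du\le T^{2-d\gamma+o(1)}.
\]
The cells whose centres are counted therefore have total volume at most $T^{-d\gamma+o(1)}$. So there are at most $T^{d\eta+o(1)}$ of them.\qed

A control can resonate with a frequency $\alpha$, so that (\ref{bracket}) is close to $V_\alpha$ or to $0$ rather than to $V_\alpha/2$. A plain union bound would therefore lose a factor $\sqrt2$. The proof below uses part (b) to show that resonance affects too few frequencies to move the maximum in either direction.

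\begin{Theorem}\label{exact}
Assume that $E|X(1)|^{1/(2\gamma)}<\infty$. For every cube $B$, a.s.\ on $\Omega_\gamma$,
\[
S_B(t)=\sqrt{d\gamma\,\log t\,\max_{\alpha\in B}V_\alpha(t)}+o\big(\sqrt{t\log t}\big).
\]
\end{Theorem}

\proof Put $\ell=\sqrt{T\log T}$. We prove the estimate uniformly for $t\in[T/2,T]$. All statements hold a.s.\ on $\Omega_\gamma$ for large $T$. The constants $C$ do not depend on the parameters $m,\eta,\theta,\varepsilon$.

\emph{Upper bound.} Fix $m\ge3$, let $t_j=jT/m$ for $0\le j\le m$, and let
\[
\Gamma_j=\Big\{a\in\Gamma:\Big|\int_0^{t_j}e^{2ia\cdot Z(s)}(g_a(s),g_a(s))\,ds\Big|>T/m\Big\}.
\]
The set $\Gamma_j$ is $\mathcal F_{t_j}$-measurable and $\Gamma_0$ is empty. By Lemma~\ref{grid}(b), $\#\Gamma_j\le T^{(d+1)\eta}$. Put $\gamma'=d(\gamma+\eta)+\eta$. For all $a\in\Gamma$, $t\le T$ and $\zeta^m=1$ we have
\begin{align}
\re\zeta M_a(t)&\le\sqrt{2\gamma'\log T\,\big(\br{\re\zeta M_a}(t)+T/m\big)},\label{u1}\\
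|M_a(t)-M_a(t_j)|&\le C\ell/\sqrt m\qquad\text{if }t_j\le t\le t_{j+1},\label{u2}\\
|M_a(t)-M_a(t_j)|&\le C\ell\sqrt\eta\qquad\ \ \text{if }t\ge t_j\text{ and }a\in\Gamma_j.\label{u3}
\end{align}
Each follows from (\ref{freedman}), a union bound and the Borel--Cantelli lemma. For (\ref{u1}), let $v$ in (\ref{freedman}) run through the multiples of $T/m$ up to $CT$. For (\ref{u3}), condition on $\mathcal F_{t_j}$ and take the union only over $\Gamma_j$, on the event $\#\Gamma_j\le T^{(d+1)\eta}$.

Given $a$ and $t$, let $j$ be the largest index with $t_j\le t$ and $a\notin\Gamma_j$. Then either $t-t_j<T/m$, or $t\ge t_{j+1}$ and $a\in\Gamma_{j+1}$. By (\ref{u2}) and (\ref{u3}),
\[
|M_a(t)-M_a(t_j)|\le C(m^{-1/2}+\eta^{1/2})\ell.
\]
Since $a\notin\Gamma_j$, formula (\ref{bracket}) gives $\br{\re\zeta M_a}(t_j)\le V_a(t)/2+T/(2m)$. Choosing the best $\zeta$ in (\ref{u1}),
\[
\cos(\pi/m)\,|M_a(t_j)|\le\sqrt{\gamma'\log T\,(V_a(t)+3T/m)}.
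\]
Use Lemma~\ref{grid}(a), and let $T\to\infty$, then $m\to\infty$ and $\eta\to0$.

\emph{Lower bound.} Fix a subcube $B'\subset B$ and numbers $\theta>\varepsilon>0$. The set $\Gamma\cap B'$ has $n=T^{d(\gamma+\eta)+o(1)}$ points. Apply Lemma~\ref{local} to $U_a=\re M_a$, $a\in\Gamma\cap B'$, with $\lambda=\theta\ell/T$. Let $\bar u$ be the integrand of $\bar U$, and write
\[
G_a=U_a-\bar U,\quad x_a=G_a(t)/\ell,\quad v_a=\br{G_a}(t)/T,\quad v=\min_{a\in B'}V_a(t)/T.
\]
Both $v_a$ and $v$ are at most $C$. By (\ref{freedman}) and the Borel--Cantelli lemma, $\bar U(t)=o(\ell)$ and $[G_a](t)-\br{G_a}(t)=o(T)$, uniformly in $a$ and $t\le T$. The jumps of $G_a$ are bounded and $\ell/T\to0$. So for each fixed $\theta'$ we have, uniformly,
\[
\mathcal E(\theta'\ell G_a/T)(t)=T^{\theta'x_a-\theta'^2v_a/2+o(1)}.
\]

The weights $p_a=n^{-1}\mathcal E(\lambda G_a)(t)$ sum to one. For $\theta'=\theta\pm\varepsilon$, the average over $a$ of the stochastic exponentials is a positive supermartingale starting at $1$. By the maximal inequality and the Borel--Cantelli lemma it stays below $\log^2T$. Therefore
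\[
\sum_ap_a\,T^{\pm\varepsilon(x_a-\theta v_a)-\varepsilon^2v_a/2}\le T^{o(1)}.
\]
Call $a$ typical if $|x_a-\theta v_a|\le C\varepsilon$. For a suitable $C$, the last display shows that the typical points have total weight $1-o(1)$.

Next, by (\ref{bracket}),
\[
\br{G_a}(t)\ge\tfrac12V_a(t)+\tfrac12\re\int_0^te^{2ia\cdot Z}(g_a,g_a)\,ds-2\re\int_0^te^{ia\cdot Z}(g_a,\bar u)\,ds.
\]
Lemma~\ref{grid}(b) holds for all functions $b_a$ simultaneously, so it applies to both integrals. It shows that at most $2T^{(d+1)\eta}$ points have $v_a<v/2-\varepsilon$. Each typical point among them has weight at most $n^{-1}T^{\theta^2v/4+C\theta\varepsilon+o(1)}$. The total weight of such points is thus $o(1)$, uniformly over those $t$ for which
\begin{equation}\label{sub}
\theta^2v/4+C\theta\varepsilon+2\eta\le d\gamma.
\end{equation}
For these $t$, some typical $a$ has $v_a\ge v/2-\varepsilon$. Hence
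\[
S_B(t)/\ell\ge x_a-o(1)\ge\theta v/2-(\theta+C)\varepsilon-o(1).
\]

Now let $\delta\in(0,1)$. Choose finitely many values of $\theta$ so that, for each $v\in[\delta,C]$, one of them satisfies
\[
1-\delta\le\frac{\theta}{2\sqrt{d\gamma/v}}\le1-\frac\delta2.
\]
If $\varepsilon$ and $\eta$ are small enough, (\ref{sub}) holds for this $\theta$. We then get $S_B(t)/\ell\ge(1-\delta)\sqrt{d\gamma v}-\delta$ whenever $v\ge\delta$. Apply this to the members $B'$ of a finite partition of $B$ into cubes on which $V_a(t)/T$ varies by at most $\delta$. Letting $\delta\to0$ completes the proof.\qed

\section{Consequences for reflected processes}\label{sec:reflection}

The reflected L\'evy-type process is $Z=Z(0)+\tilde X+L$, where $Z(0)\ge0$ and, in each coordinate,
\[
L_j(t)=\sup_{s\le t}\big(-Z_j(0)-\tilde X_j(s)\big)^+.
\]
On any time interval the oscillation of $Z_j$ is at most twice that of $\tilde X_j$. Without moment assumptions $Z$ may grow faster than any exponential, but the uniform law still holds.

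\begin{Corollary}\label{refl}
Let $X$ be any L\'evy process, and let $Z$ be $\tilde X$ or its reflection. Then $S_B(t)/t\to0$ a.s.\ and in $L^p$, for every cube $B$ and every $p<\infty$.
\end{Corollary}

\proof Let $X'$ be $X$ with its jumps of norm greater than $1$ removed. For $t\ge1$ put $R(t)=\sup_{s\le t}|\int_0^sI\,dX'|+tN_1(t)$. Cut $[0,t]$ at the jumps of $X$ of norm greater than $t$. On each piece the oscillation of $Z$ is at most $CR(t)$, so
\[
H(t)\le1+N_t(t)+\log(2+CR(t)).
\]
Since $R$ is nondecreasing and $ER(t)\le Ct^2$, the last term is $O(\log t)$ a.s., and its $L^q$ norm is $O(\log(2+t))$. For $t\ge b\ge1$ we have $N_t(t)\le N_b(t)$, and $N_b(t)/t\to\nu(|x|>b)$. Hence $H(t)=o(t)$ a.s., and $H(t)/t$ is bounded in every $L^q$. Apply Lemma~\ref{cover} and Theorem~\ref{criterion}.\qed

\begin{Corollary}\label{const}
Let $d=K=1$, $I=1$, and let $Z$ be the reflection of $X$. For every compact interval $B$ of positive length, a.s.,
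\[
\lim_{t\to\infty}\frac{S_B(t)}{\sqrt{t\log t}}=
\begin{cases}
\max_B\sqrt{-2\re\psi}&\text{if }E|X(1)|<\infty,\ EX(1)>0,\\[2pt]
\max_B\sqrt{-\re\psi}&\text{if }EX(1)=0,\ 0<EX(1)^2<\infty.
\end{cases}
\]
\end{Corollary}

\proof We check (\ref{spread}) with $\gamma=1$ in the first case and $\gamma=1/2$ in the second. The growth bound follows from the strong law and from the law of the iterated logarithm, respectively.

In the first case $Z-X$ is eventually constant, and we let $O_z(t)$ be the time spent by $X$ in $[z-2,z+2]$ up to $t$. By transience, $E[O_z(T)-O_z(s)\,|\,\mathcal F_s]\le C$, uniformly in $z$ and $s\le T$.

In the second case let $O_z$ be the same occupation time for $Z$, and take $f(y)=\log(1+e^{y-z})$. This function is increasing, strictly convex and $1$-Lipschitz. So
\[
\mathcal Af(y)=\tfrac12\Sigma f''(y)+\int\big(f(y+x)-f(y)-xf'(y)\big)\nu(dx)
\]
is a positive continuous function of $y-z$. By It\^o's formula, $f(Z(t))-f(Z(0))-\int_0^t\mathcal Af(Z(s))ds$ is a martingale plus a nondecreasing process. The oscillation bound for $Z$ and Doob's inequality now give $E[O_z(T)-O_z(s)\,|\,\mathcal F_s]\le C\sqrt T$.

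In both cases, iterating the conditional bound (Khasminskii's argument) gives $EO_z(T)^n\le n!\,(CT^{1-\gamma})^n$. Take a union bound over the integers $|z|\le T^2$ and let $T$ run through the powers of $2$. Then, a.s.\ for large $T$, $O_z(T)\le T^{1-\gamma}\log^2T$ for all such $z$. This proves (\ref{spread}). Theorem~\ref{exact} applies with $V_\alpha(t)=-2t\re\psi(\alpha)$.\qed

If $d=K=1$, $I=1$ and $X$ has no negative jumps, then $L$ is continuous and increases only when $Z=0$. In this case (\ref{M}) differs by at most $2$ from
\[
\psi(\alpha)\int_0^te^{i\alpha Z(s)}ds+i\alpha L(t),
\]
the expression that leads to the Pollaczek--Khinchine formula. Corollary~\ref{refl} says that it is $o(t)$ locally uniformly in $\alpha$ at every load. Corollary~\ref{const} gives the exact size of its maximum for an overloaded queue with finite mean and for a critically loaded queue with finite variance.

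\end{document}
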